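# How Many Inner-Product Features Does It Take to Rank by Hinge Distance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft set containment search ranks documents by the hinge distance between $K$-dimensional embeddings. FourierHashNet converts this distance into an inner product of Fourier features, with a sample bound that is inverse quadratic in the similarity gap. We ask how far any choice of features can improve on this. We require only that inner products correctly order every two documents whose hinge distances from a query differ by at least $\varepsilon K$, for embeddings in $[0,1]^K$. For arbitrary feature maps, the least dimension $D$ satisfies
$$\min\{2^K-1,\ \tilde\Omega(\varepsilon^{-2/3})\}\ \le\ D\ \le\ \min\{2^K-1,\ \tilde O(K\varepsilon^{-2/3})\}.$$
In particular, it equals $2^K-1$ at fine resolution, and the transition occurs at $\varepsilon=2^{-3K/2}$, up to factors polynomial in $K$. The lower bound assumes no margin, continuity or norm bound. It holds on an explicit workload and corpus of size $O(\varepsilon^{-5/3})$, even for features trained on them. When document features are additive over coordinates, as Fourier features of this kind are, we also determine the dependence on $K$: the optimal dimension is $\tilde\Theta(K\varepsilon^{-2/3})$ for $K\ge3$ and small $\varepsilon$.

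## 1 Introduction

In soft set containment search, a query and a document are encoded as vectors $q,x\in\mathbb R^K$, and the document is relevant to the extent that $x$ dominates $q$ in every coordinate. Violations of dominance are measured by the **hinge distance**
$$d(q,x)=\sum_{k=1}^K[q_k-x_k]_+ .\tag{1}$$
Most vector indices work with inner products instead. Roy, Agarwal, Chakrabarti, Dasgupta and De [1] therefore map $q$ and $x$ to $4KM$ Fourier features, where $M$ is the number of sampled frequency vectors. Their method, FourierHashNet, passes these features through trainable layers and hashes the result with hyperplanes.

**Our goal.** The guarantee in [1, Theorem 3.2] asks for $M$ to grow as the inverse square of the gap between the two similarity thresholds. The authors suggest that better sampling, or a different transform, could reduce the cost. We want to know how much can be saved while still ordering documents correctly.

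**Prior work and its limitations.** Approximate rank bounds the dimension needed to reproduce the *values* of a score. This is how recent lower bounds for Chamfer similarity are proved [2, 3]. Ranking can be far cheaper. For $K=1$, the single feature $x$ orders documents perfectly, although no finite dimension reproduces (1).

Lower bounds for *orderings* are known for prescribed relevance patterns [4] and for multi-vector retrieval [5]. They do not address hinge distance. From the sign-rank theorem of Chattopadhyay and Mande [6] one can extract a bound of $2^{K^{\Omega(1)}}$ for hinge rankings at exponentially fine resolution (Appendix B). We know of no earlier result that gives either the exact dimension or its dependence on the resolution.

### 1.1 Our contributions

Throughout, embeddings lie in $[0,1]^K$. One pair of feature maps must correctly order all pairs of documents whose distances from the query differ by at least $\varepsilon K$.

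**A lower bound for arbitrary features.** Every such pair of maps has dimension at least $\min\{2^K-1,\tilde\Omega(\varepsilon^{-2/3})\}$, even if it is trained on the test queries and the corpus. A version of the bound holds for random features that rank each query's documents correctly with constant probability.

**Two constructions that match it.** Exponential features attain $2^K-1$ exactly. Fourier features attain $\tilde O(K\varepsilon^{-2/3})$ if the low frequencies are kept and only the tail is sampled. Thus the exponent $2$ can be lowered to $2/3$. It cannot be lowered further by any bound that is polynomial in $K$.

**The optimal size of coordinatewise features.** For document features that are additive over coordinates, we prove a lower bound of $\Omega(K\varepsilon^{-2/3})$ when $K\ge3$ and $\varepsilon$ is below an absolute constant. Our Fourier construction is within a factor $O(\log^{1/3}(1/\varepsilon))$ of it.

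## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, $\mathbf 1_S$ for the indicator vector of $S\subseteq[K]$, and $\mathbf 1$ for the all-ones vector. We rescale the coordinate range $T$ of [1] to $1$, so the dominance similarity is $\mathrm{sim}(q,x)=K-d(q,x)$. Constants in $O$ and $\Omega$ are absolute. A tilde hides powers of $\log(1/\varepsilon)$.

### 2.1 Features and hashing

A *feature pair* of dimension $D\ge1$ consists of arbitrary maps $F,G:[0,1]^K\to\mathbb R^D$, for queries and documents respectively.

**Definition 2.1.** A feature pair *serves* a query $q$ on a corpus $X$ at resolution $\varepsilon$ if, for all $x,x'\in X$,
$$d(q,x')\ge d(q,x)+\varepsilon K\quad\Longrightarrow\quad\langle F(q),G(x)\rangle>\langle F(q),G(x')\rangle .\tag{2}$$
It *has resolution $\varepsilon$* if it serves every query on $X=[0,1]^K$.

Ranking by cosine similarity and ranking by Hamming distance between $D$-bit codes are special cases.

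An $(S_0,cS_0,p_1,p_2)$-ALSH, or asymmetric locality sensitive hash [1, 7], makes pairs of similarity at least $S_0$ collide with probability at least $p_1$. Pairs of similarity at most $cS_0$ collide with probability at most $p_2<p_1$. Under a Gaussian hyperplane, the collision probability of two nonzero vectors is $1-\arccos(\text{their cosine})/\pi$ [8].

Suppose fixed features followed by Gaussian hyperplanes form an ALSH for all thresholds with $(1-c)S_0\ge\varepsilon K$. Taking $S_0=\mathrm{sim}(q,x)$ and $cS_0=\mathrm{sim}(q,x')$ shows that the normalized features satisfy (2). Our general lower bound therefore applies to every such hash.

### 2.2 Problem statement

Let $D(K,\varepsilon)$ be the least dimension of a feature pair with resolution $\varepsilon$. Let $D_{\rm add}(K,\varepsilon)$ be the same minimum when $G$ must be *additive*, that is, $G(x)=\sum_kG_k(x_k)$, while $F$ is arbitrary. We seek both quantities.

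The Fourier features of [1] concatenate one block per coordinate, so they are additive. They also have constant norm, so cosine and inner product rank them alike.

**Why approximation bounds do not suffice.** Condition (2) lets each query distort its distances by its own increasing function. That function may grow so fast that only the largest term in any linear combination of scores matters. The optimal construction at fine resolution does exactly this. A lower bound must first show that such growth is impossible in small dimension.

## 3 The dimension of hinge distance ranking

**Theorem 3.1.** (Proven in Appendix C.5) For $K\ge1$ and $0<\varepsilon\le1/4$,
$$\min\Big\{2^K-1,\ \Omega\Big(\frac{\varepsilon^{-2/3}}{\log^4(1/\varepsilon)}\Big)\Big\}\le D(K,\varepsilon)\le\min\Big\{2^K-1,\ O\big(K\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon)\big)\Big\}.$$
The lower bound already holds for serving an explicit set of $O(\varepsilon^{-5/3})$ queries on an explicit corpus of $O(\varepsilon^{-5/3})$ documents.

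**Overview of our approach.** We first give the two constructions. The lower bound then has two steps.

1. Near the center of the cube, the hinge distance from a query can have any of $2^K-1$ nonzero gradients. In dimension below $2^K-1$, queries with these gradients have linearly dependent features. Dependence forces one of them to distort distances only mildly on some interval.
2. We collect many such queries, whose hinges bend at different places, and sum their scores over that interval. A four-term difference then detects each bend. This produces a matrix close to the identity whose rank is at most $D$.

### 3.1 Two constructions

**Proposition 3.2.** (Proven in Appendix C.1) For every $\varepsilon>0$, $D(K,\varepsilon)\le2^K-1$.

**Proposition 3.3.** (Proven in Appendix C.2) For $0<\varepsilon\le1/4$ there is a feature pair of unit vectors, with $G$ additive and dimension $O(K\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon))$, such that
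$$\Big|\langle F(q),G(x)\rangle-\frac{\mathrm{sim}(q,x)}{2K}\Big|\le\frac\varepsilon8\qquad\text{for all }q,x\in[0,1]^K.$$
It has resolution $\varepsilon$. With Gaussian hyperplanes, it gives an ALSH with $p_1-p_2\ge\varepsilon/(4\pi)$ for all thresholds $0\le cS_0<S_0\le K$ satisfying $(1-c)S_0\ge\varepsilon K$.

### 3.2 Design of the hard instance

Let $K\ge2$, and let $n\ge2$ and $B\ge1$ be integers. Put
$$\gamma=\varepsilon K,\qquad r=\frac1{16K},\qquad w=\frac r{8K^2}=\frac1{128K^3},\qquad L=\lceil4\sqrt n\rceil+4,\qquad h=L\gamma .$$
We will choose $n$ and $B$ so that
$$Bh\le w.\tag{3}$$
In particular, $\gamma\le w$.

**Queries.** For nonempty $S\subseteq[K]$ and $i\in[B]$, let $\sigma^S=2\cdot\mathbf 1_S-\mathbf 1$ and
$$q^{S,i}=\tfrac12\mathbf 1+3r\sigma^S+ih\,\mathbf 1_{\{1\}} .$$

**Corpus.** The corpus $X$ has two *probes* for each nonempty $U\subseteq[K]$, and four planar *grids*:
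$$x^{U,\pm}=\tfrac12\mathbf 1\mp(r+w)\frac{\mathbf 1_U}{\sqrt{|U|}},\qquad x^\sigma(j,s)=\big(\tfrac12+3r\sigma_1+jh,\ \tfrac12+3r\sigma_2-s,\ 1,\dots,1\big).$$
Here $\sigma\in\{\pm1\}^2$, $j\in\{0,\dots,B+1\}$ and $s\in\gamma\mathbb Z\cap[0,3/8]$. All these points lie in $[0,1]^K$.

The query $q^{S,i}$ exceeds a probe in exactly the coordinates of $S$. Hence
$$d(q^{S,i},x^{U,\pm})=3r|S|+ih\,\mathbb 1[1\in S]\pm(r+w)\frac{|S\cap U|}{\sqrt{|U|}} .\tag{4}$$
On the grid with $\sigma=(\sigma^S_1,\sigma^S_2)$,
$$d(q^{S,i},x^\sigma(j,s))=[i-j]_+h+s .\tag{5}$$

**Profiles.** Fix a feature pair of dimension $D$, and suppose it serves $q=q^{S,i}$ on $X$. Define
$$g_q(x)=-\langle F(q),G(x)\rangle,\qquad \psi_q(t)=\max\{g_q(x):x\in X,\ d(q,x)\le t\}\quad(t\ge0).$$
By (5) with $j=B+1$, every multiple of $\gamma$ in $[0,3/8]$ occurs as a distance from $q$. So $\psi_q$ is well defined, and it is nondecreasing. By (2),
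$$\psi_q(d(q,x)-\gamma)<g_q(x)\le\psi_q(d(q,x))\qquad\text{for }x\in X\text{ with }d(q,x)\ge\gamma .\tag{6}$$

For $\ell=0,\dots,K$, consider the nested windows
$$J_{S,\ell}=\Big[\,3r|S|-(r-2\ell w)\sqrt{|S|},\ \ 3r|S|+(r-2\ell w)\sqrt{|S|}\,\Big]\subseteq[2r,\tfrac14].$$
If $J_{S,\ell}=[\alpha,\beta]$, put $\mathrm{osc}_q(\ell)=\psi_q(\beta)-\psi_q(\alpha)$. Each window has length at least $r\ge2\gamma$, so some document has its distance in $[\alpha+\gamma,\beta]$. Thus $\mathrm{osc}_q(\ell)>0$ by (6).

For $\ell\in[K]$, call $q$ **$\ell$-tame** if $\mathrm{osc}_q(\ell-1)\le2\,\mathrm{osc}_q(\ell)$.

### 3.3 Lower bound for arbitrary features

**Lemma 3.4.** (Proven in Appendix C.3) Fix $i\in[B]$. If more than $D$ of the queries $q^{S,i}$ are served, then one of the served queries is $\ell$-tame for some $\ell\in[K]$.

**Lemma 3.5.** (Proven in Appendix C.4) Suppose $n$ served queries $q^{S,i}$ have distinct indices $i$, share the values of $|S|$ and $S\cap\{1,2\}$, and are $\ell$-tame for the same $\ell$. Then $D>n/2$.

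These lemmas explain the exponent. We need $n$ bends spaced about $\sqrt n\,\gamma$ apart. Up to powers of $K$, they fit when $n^{3/2}\varepsilon\le1$.

**Theorem 3.6.** (Proven in Appendix C.5) Let $K\ge2$ and $0<\varepsilon\le1$.

(a) $\displaystyle D(K,\varepsilon)\ge\min\Big\{2^K-1,\ \frac{\varepsilon^{-2/3}}{512K^4}\Big\}$.

(b) Suppose a random feature pair of dimension $D$ serves each query on $[0,1]^K$ at resolution $\varepsilon$ with probability at least $p>0$. Then
$$D\ge\min\Big\{\frac p2(2^K-1),\ \frac{(p/\varepsilon)^{2/3}}{1024K^4}\Big\}.$$

**Location of the transition.** By part (a) and Proposition 3.2,
$$D(K,\varepsilon)=2^K-1\qquad\text{whenever }\ \varepsilon\le2^{-14}K^{-6}\,2^{-3K/2}.$$
By Proposition 3.3, $D(K,\varepsilon)<2^K-1$ whenever $CK^2\,2^{-3K/2}\le\varepsilon\le1/4$, for an absolute constant $C$.

### 3.4 Lower bound for additive features

Additive features cannot use the exponential construction, and they must pay for every coordinate.

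**Theorem 3.7.** (Proven in Appendix C.6) There is an absolute $\varepsilon_0>0$ such that, for $K\ge3$ and $0<\varepsilon\le\varepsilon_0$,
$$\Omega(K\varepsilon^{-2/3})\le D_{\rm add}(K,\varepsilon)\le O\big(K\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon)\big).$$

In this range, the $4KM$ untrained features of [1] need $M=\Omega(\varepsilon^{-2/3})$ to have resolution $\varepsilon$, however their frequencies and weights are chosen.

## 4 Conclusion

Up to a factor $K$ and logarithms, the smallest inner-product representation of hinge rankings is one of two explicit constructions. One uses a feature for every nonempty set of coordinates, and is exactly optimal at fine resolution. The other uses about $\varepsilon^{-2/3}$ frequencies per coordinate, and is optimal among additive features up to a logarithmic factor. It remains open whether nonadditive features can save the factor $K$ when $K$ is much larger than $\log(1/\varepsilon)$.

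# Appendix

## A Limitations of our work

**(1)** The lower bounds concern features that order documents at all similarity levels. They do not cover features built for a single pair of thresholds, or hashes that draw fresh features for every bit. The collision probabilities in [1, Theorem 3.2] average over the frequencies, whereas [1, Algorithm 1] draws the frequencies once. Our model describes the latter situation.

**(2)** The results are worst-case and asymptotic. They do not predict average precision on the datasets of [1], and we report no experiments.

**(3)** The features of Proposition 3.2 have exponentially large entries. They establish the exact dimension, but are not proposed as a practical index.

## B Further discussion of related work

**Order-preserving rank.** The least rank of a matrix with prescribed row or column orders is called its monotone rank; see [9]. The quantity $D(K,\varepsilon)$ is a version with a gap. The dimension needed for binary relevance with a margin is studied in [10].

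**Sign rank.** For integers $z$,
$$[z+1]_+-2[z]_++[z-1]_+=\mathbb 1[z=0].\tag{7}$$
So a comparison $d(q,x')-d(q,x)$ can encode a weighted sum of equality tests, using two coordinates per test. Chattopadhyay and Mande [6] show that the sign of such a sum can have sign rank exponential in a power of the number of tests. This gives the bound mentioned in Section 1. Our proofs do not use sign rank.

**Sources of the techniques.** Random Fourier features are due to [11], and their uniform error is analyzed in [12]. Proposition 3.2 is the familiar log-sum-exp approximation. Proposition 3.3 keeps the large Fourier coefficients and sparsifies the rest, a classical device in trigonometric approximation [13]. Its padding to equal norms follows [7]. The new content is in the lower bounds.

Lemma 3.4 is motivated by the classical fact that a linear relation among continuous ridge functions with pairwise nonparallel directions forces them to be polynomials [14]. We need a weaker conclusion from ordinal information alone. Lemma 3.5 ends with the standard rank bound for perturbed identity matrices [15]. Theorem 3.7 uses the width theorem of [16], stated in Appendix C.6.

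## C Proofs of the technical results

### C.1 Proof of Proposition 3.2

For nonempty $S\subseteq[K]$, put
$$F(q)_S=-\exp(\langle\mathbf 1_S,q\rangle/\varepsilon),\qquad G(x)_S=\exp(-\langle\mathbf 1_S,x\rangle/\varepsilon).$$
Then
$$1-\langle F(q),G(x)\rangle=\prod_{k=1}^K\big(1+e^{(q_k-x_k)/\varepsilon}\big)\in\big[e^{d(q,x)/\varepsilon},\ 2^Ke^{d(q,x)/\varepsilon}\big].$$
A gap of $\varepsilon K$ multiplies $e^{d/\varepsilon}$ by $e^K>2^K$. This proves (2). ∎

### C.2 Proof of Proposition 3.3

The cosine series of $|z|$ gives, for $|z|\le1$,
$$1-[z]_+=\frac34-\frac z2+\sum_{j\ge1\text{ odd}}\lambda_j\cos(\pi jz),\qquad\lambda_j=\frac2{\pi^2j^2},\qquad\sum_{j\text{ odd}}\lambda_j=\frac14 .$$

**Approximating one coordinate.** Round every input coordinate to the nearest multiple of $1/R$, where $R=\lceil8/\varepsilon\rceil$. This changes each hinge by at most $\varepsilon/8$, and leaves $2R+1$ possible differences $z$.

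Keep the terms with $j\le m$. The remaining weights sum to some $\tau\le1/m$. Draw $j_1,\dots,j_m$ independently from the odd integers above $m$, with probabilities $\lambda_j/\tau$. Replace the tail by $\frac\tau m\sum_t\cos(\pi j_tz)$.

By Hoeffding's inequality, the error at a given $z$ exceeds $\varepsilon/8$ with probability at most $2\exp(-m^3\varepsilon^2/128)$. For some $m=O(\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon))$, a union bound shows that one draw works for all $2R+1$ differences. Fix that draw. The total error per coordinate is at most $\varepsilon/4$.

**Forming the features.** For rounded coordinates $a$ and $b$, the affine part is the inner product of $(\frac34-\frac a2,1)$ and $(1,\frac b2)$. A term $\lambda\cos(\pi j(a-b))$ is the inner product of $\sqrt\lambda(\cos\pi ja,\sin\pi ja)$ and $\sqrt\lambda(\cos\pi jb,\sin\pi jb)$.

The cosine weights still total $1/4$, so both concatenated vectors have squared norm at most $2$. Append entries $(*,0)$ to the query vector and $(0,*)$ to the document vector to make both squared norms exactly $2$. Concatenate over the $K$ coordinates and divide by $\sqrt{2K}$. This gives unit vectors of dimension at most $K(4m+4)$ with the stated error.

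A similarity gap of $\varepsilon K$ becomes a cosine gap of at least $\varepsilon/2-2\varepsilon/8=\varepsilon/4$. The function $1-\arccos(t)/\pi$ has derivative at least $1/\pi$, which gives the ALSH claim. ∎

### C.3 Proof of Lemma 3.4

Let $\mathcal S$ be the family of sets $S$ for which $q^{S,i}$ is served. Abbreviate the subscript $q^{S,i}$ to $S$. Since $|\mathcal S|>D$, there is a nontrivial relation $\sum_{S\in\mathcal S}c_SF(q^{S,i})=0$. Put
$$M_\ell=\max_{S\in\mathcal S}|c_S|\,\mathrm{osc}_S(\ell)>0 .$$
Let $U$ attain $M_0$, and set $\Delta_S=g_S(x^{U,+})-g_S(x^{U,-})$. The relation gives $\sum_Sc_S\Delta_S=0$.

**The term $S=U$.** By (3) and (4), the distance to $x^{U,+}$ exceeds the right endpoint of $J_{U,0}$ by at least $w\ge\gamma$. The distance to $x^{U,-}$ is at most the left endpoint. So (6) gives $\Delta_U\ge\mathrm{osc}_U(0)$.

**The terms $S\ne U$.** Here $|S\cap U|$ is at most $\min(|S|,|U|)$ and at most $\max(|S|,|U|)-1$. Hence
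$$\frac{|S\cap U|}{\sqrt{|S||U|}}\le\sqrt{1-\frac1K}\le1-\frac1{2K}.$$
Consider the two distances in (4), and the same distances minus $\gamma$. Each of these four numbers differs from $3r|S|$ by at most
$$w+\Big(1-\frac1{2K}\Big)(r+w)\sqrt{|S|}\ \le\ (r-4Kw+2w)\sqrt{|S|}\ \le\ (r-2Kw)\sqrt{|S|},$$
where we used $r/(2K)=4Kw$. All four therefore lie in $J_{S,K}$, and (6) gives $|\Delta_S|\le\mathrm{osc}_S(K)$.

**Finding a tame query.** Combining the two estimates,
$$M_0\le|c_U\Delta_U|\le\sum_{S\ne U}|c_S\Delta_S|\le2^KM_K .$$
Thus $M_{\ell-1}\le2M_\ell$ for some $\ell\in[K]$. Let $S$ attain $M_\ell$. Then $c_S\ne0$ and
$$|c_S|\,\mathrm{osc}_S(\ell-1)\le M_{\ell-1}\le2|c_S|\,\mathrm{osc}_S(\ell).$$
So $q^{S,i}$ is $\ell$-tame. ∎

### C.4 Proof of Lemma 3.5

Denote the queries by $q^i$ for $i\in I\subseteq[B]$, where $|I|=n$, and their profiles by $\psi_i$. They share a window $J_{S,\ell}=[\alpha,\beta]$ and a grid $\sigma$. Multiply each $F(q^i)$ by a positive scalar so that $\psi_i(\beta)-\psi_i(\alpha)=1$.

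Since $[\alpha-2w,\beta+2w]\subseteq J_{S,\ell-1}$, tameness gives
$$1\le\psi_i(\beta')-\psi_i(\alpha')\le2\qquad\text{for }\alpha'\in[\alpha-2w,\alpha],\ \ \beta'\in[\beta,\beta+2w].\tag{8}$$

**Summing over the window.** Let $s_-$ be the largest multiple of $\gamma$ that is at most $\alpha-w$. Let $s_+$ be the smallest multiple of $\gamma$ that is at least $\beta$. Put
$$\Lambda=\{s_-+\gamma,\ s_-+2\gamma,\ \dots,\ s_+\},\qquad\Psi_i(v)=\sum_{s\in\Lambda}\psi_i(s+v).$$
For $0\le v\le w$, telescoping and (8) give
$$\Psi_i(v)-\Psi_i(v-\gamma)=\psi_i(s_++v)-\psi_i(s_-+v)\in[1,2].\tag{9}$$

For $j\in\{0,\dots,B+1\}$ and $b\in\{0,1\}$, define
$$Y(j,b)=-\sum_{s\in\Lambda}G\big(x^\sigma(j,s+bh)\big)\in\mathbb R^D .$$
These documents belong to $X$, because $s+bh$ is a multiple of $\gamma$ in $[\alpha-2w,\beta+2w]\subseteq[2r,\frac14]$. By (5), (6) and (9),
$$\Psi_i(v)-2\le\langle F(q^i),Y(j,b)\rangle\le\Psi_i(v),\qquad v=([i-j]_++b)h,\tag{10}$$
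whenever $v\le w$.

**Detecting the bends.** For $i,j\in I$, put
$$V_j=Y(j-1,0)-Y(j,0)-Y(j,1)+Y(j+1,1),\qquad A_{ij}=\langle F(q^i),V_j\rangle .$$
The matrix $A$ has rank at most $D$. The four terms of $A_{ij}$ have the following offsets $v$.

| Case | The four values of $v/h$ | Signed sum of $\Psi_i(v)$ |
|---|---|---|
| $i<j$ | $0,\ 0,\ 1,\ 1$ | $0$ |
| $i=j+m$, $m\ge1$ | $m+1,\ m,\ m+1,\ m$ | $0$ |
| $i=j$ | $1,\ 0,\ 1,\ 1$ | $\Psi_i(h)-\Psi_i(0)$ |

Every offset is at most $Bh\le w$, so (10) applies. The errors in (10) are one-sided, and two enter with each sign. Their total is therefore at most $4$ in absolute value. Also, $\Psi_i(h)-\Psi_i(0)\ge L$ by (9). Hence
$$|A_{ij}|\le4\quad(i\ne j),\qquad A_{ii}\ge L-4\ge4\sqrt n .$$

Divide each row by its diagonal entry. The resulting matrix $A'$ has trace $n$ and squared Frobenius norm at most $2n-1$. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives
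$$D\ge\operatorname{rank}A'\ge\frac{(\operatorname{tr}A')^2}{\|A'\|_F^2}>\frac n2 .\qquad∎$$

### C.5 Proofs of Theorems 3.6 and 3.1

Call an index $i\in[B]$ *full* if more than $D$ of the queries $q^{S,i}$ are served. By Lemma 3.4, each full index supplies a tame query. The triple $(|S|,S\cap\{1,2\},\ell)$ takes at most $4K^2$ values. By Lemma 3.5 and the pigeonhole principle,
$$\text{if at least }4K^2n\text{ indices are full, then }D\ge(n+1)/2.\tag{11}$$
Note also that $L\le8\sqrt n$ for $n\ge2$.

**Theorem 3.6(a).** Let $n=\lfloor\varepsilon^{-2/3}/(256K^4)\rfloor$. If $n\le1$, the claim follows from $D\ge1$. Otherwise take $B=4K^2n$. Then
$$Bh\le32K^3n^{3/2}\varepsilon\le\frac1{128K^3}=w,$$
so (3) holds. If all queries are served and $D<2^K-1$, every index is full. By (11), $D\ge(n+1)/2>\varepsilon^{-2/3}/(512K^4)$.

**Theorem 3.6(b).** Let $n=\lfloor(p/\varepsilon)^{2/3}/(512K^4)\rfloor$. Again we may assume $n\ge2$. Take $B=\lceil8K^2n/p\rceil\le9K^2n/p$. Then
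$$Bh\le\frac{72K^3n^{3/2}\varepsilon}p\le\frac{72}{512^{3/2}K^3}<w.$$
Some realization of the features serves at least a fraction $p$ of the queries $q^{S,i}$. If it has at least $4K^2n$ full indices, (11) gives the second bound. Otherwise
$$p<\frac{4K^2n}B+\frac D{2^K-1}\le\frac p2+\frac D{2^K-1},$$
which gives the first. ∎

**Theorem 3.1.** The upper bound follows from Propositions 3.2 and 3.3. For the lower bound, let $k=\lceil\log_2(1/\varepsilon)\rceil\ge2$. The case $K=1$ is trivial. For $2\le K\le k$, apply Theorem 3.6(a).

For $K>k$, embed $[0,1]^k$ in $[0,1]^K$ by repeating every coordinate $\lfloor K/k\rfloor$ times and padding with zeros. This multiplies hinge distances by $\lfloor K/k\rfloor\ge K/(2k)$. So resolution $\varepsilon$ in dimension $K$ implies resolution $2\varepsilon$ in dimension $k$. Apply Theorem 3.6(a) there, noting that $2^k-1\ge\varepsilon^{-2/3}$.

In both cases the proof uses only the instance of Section 3.2, built in dimension at most $k$. There $B\le\varepsilon^{-2/3}$, $2^k\le2/\varepsilon$ and $\gamma\ge\varepsilon$. So the numbers of queries and documents are both $O(\varepsilon^{-5/3})$. ∎

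### C.6 Proof of Theorem 3.7

The upper bound is Proposition 3.3. For the lower bound, write $\|v\|_{2,1}=\sum_b\|v_b\|_2$ for $v=(v_1,\dots,v_B)\in(\mathbb R^m)^B$. We use the following result.

**Theorem (Malykhin and Ryutin [16]).** There is an absolute $c_0>0$ with the following property. For all $m,B\ge1$ and every subspace $W\subseteq(\mathbb R^m)^B$ of dimension at most $mB/2$, some $v$ with $\max_b\|v_b\|_1\le1$ is at distance at least $c_0B$ from $W$ in the norm $\|\cdot\|_{2,1}$.

**The instance.** The parameters here are separate from those of Section 3.2. Put
$$\gamma=\varepsilon K,\qquad B=\lfloor K/3\rfloor\ge K/5,\qquad n=\lfloor c_1\varepsilon^{-2/3}\rfloor,\qquad h=\frac1{n+1},$$
where $c_1>0$ satisfies $80c_1^{3/2}<c_0$. Choose $\varepsilon_0$ so that $n\ge2$ and $\varepsilon n\le1/60$. Then
$$H:=Bh/\gamma\ge1/(10\varepsilon n)\ge6 .$$

Use $B$ blocks of two coordinates and $B$ further *level* coordinates. Set all remaining coordinates to zero. For $a\in[n]^B$, the query $q^a$ has value $(a_bh,a_bh)$ in block $b$ and value $1$ in every level coordinate. A document $(y,s)$ has block values $y\in[0,1]^{2B}$ and value $1-s/B$ in every level coordinate, where $0\le s\le B$.

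Fix $a$. The distance from $q^a$ to $(y,s)$ has the form $d'(y)+s$. By additivity, the negated inner product has the form $u(y)+\varphi(s)$.

By (2), the increments of $\varphi$ between consecutive multiples of $\gamma$ in $[0,B]$ are positive. Rescale $F(q^a)$ so that the smallest is $1$. Applying (2) across that smallest increment gives
$$d'(y)=d'(y')\quad\Longrightarrow\quad|u(y)-u(y')|\le1.\tag{12}$$
Applying (2) to $(y,0)$ and $(y',(\lfloor H\rfloor-1)\gamma)$ gives
$$d'(y)-d'(y')=Bh\quad\Longrightarrow\quad u(y)-u(y')\ge H-2.\tag{13}$$

**A subspace of dimension at most $D$.** For $b\in[B]$ and $j\in[n]$, let $t_a(b,j)$ be the change in $u$ when block $b$ moves from $(jh,jh)$ to $((j-1)h,(j+1)h)$. By additivity, this is the inner product of $F(q^a)$ with a vector that depends only on $(b,j)$. So all the vectors $t_a$ lie in one subspace $W\subseteq(\mathbb R^n)^B$ of dimension at most $D$.

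By (7), the same move changes $d'$ by $h\,\mathbb 1[j=a_b]$. Moves in different blocks can be made together, each forwards or backwards, and their effects add. We use this in three ways.

1. In each block choose the index $j\ne a_b$ that maximizes $|t_a(b,j)|$, and move in the direction that increases $u$. By (12), $\sum_b\max_{j\ne a_b}|t_a(b,j)|\le1$.
2. Let $\mu$ be a median of the numbers $t_a(b,a_b)$. Using $j=a_b$, move forwards in the $\lfloor B/2\rfloor$ blocks with the largest values, and backwards in the $\lfloor B/2\rfloor$ blocks with the smallest. By (12), $\sum_b|t_a(b,a_b)-\mu|\le1$.
3. Using $j=a_b$, move forwards in every block. By (13), $\sum_bt_a(b,a_b)\ge H-2$.

The last two estimates give $B\mu\ge H-3\ge1/(20\varepsilon n)$. Let $e_a=(e_{a_1},\dots,e_{a_B})$, where the $e_j$ are the standard basis vectors of $\mathbb R^n$. The first two estimates then give
$$\|t_a/\mu-e_a\|_{2,1}\le\frac{\sqrt n+1}\mu\le40\,\varepsilon n^{3/2}B\le40c_1^{3/2}B .$$

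**Applying the width theorem.** Every difference $e_a-e_{a'}$ is thus within $80c_1^{3/2}B$ of $W$. Delete the last coordinate of each block, and let $W'$ be the image of $W$.

The images of the differences include every vector $(\pm e_{j_1},\dots,\pm e_{j_B})$ with $j_b\in[n-1]$: take $(a_b,a'_b)$ to be $(j_b,n)$ or $(n,j_b)$. The convex hull of these vectors is $\{v:\max_b\|v_b\|_1\le1\}$. Distance to a subspace is convex, so this whole set lies within $80c_1^{3/2}B<c_0B$ of $W'$. The width theorem now gives
$$D\ge\dim W'>\frac{(n-1)B}2=\Omega(K\varepsilon^{-2/3}).\qquad∎$$
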